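# KARCHER MEANS ON COMPLETE RIEMANNIAN MANIFOLDS: THE NECESSARY CONDITION WITHOUT DIFFERENTIATING THE DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy measurements on a Riemannian manifold are often summarized by a Karcher mean, that is, a local minimum of the variance. Pennec's characterization theorem says that, on a manifold that is compact or has no cut locus, the tangent vector going from such a mean to the measurement has zero expectation. The usual proofs differentiate the squared distance under the integral sign.

We prove this necessary condition by measuring one broken path and applying Fatou's lemma. The proof covers every connected complete manifold and every distribution of finite variance, and uses no first variation formula, cut locus theory or curvature estimate. Pennec's theorem also asserts that the condition is sufficient when there is no cut locus. We show by an explicit surface that this assertion is false, and we recall why it holds on Hadamard manifolds.

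## 1. INTRODUCTION

The mean of a square-integrable random vector $V$ in a Euclidean space can be found in two ways: by minimizing the expected squared distance, or by looking for the point from which $V$ appears centered. The two agree because

$$\mathbf E\|V-w\|^2-\mathbf E\|V\|^2=\|w\|^2-2\langle \mathbf E[V],w\rangle. \tag{1}$$

In particular, moving from $0$ to $w=\mathbf E[V]$ lowers the variance by $\|\mathbf E[V]\|^2$.

We are concerned with the same question for a random point $X$ of a connected complete manifold. Write $\overrightarrow{pX}$ for the shortest tangent vector at $p$ whose geodesic ends at $X$. Theorem 1 of Pennec [10], on which the mean algorithm and the centering of the covariance in that paper rest, makes three assertions.

* **(A)** If the manifold is compact or has no cut locus, every Karcher mean $p$ satisfies $\mathbf E[\overrightarrow{pX}]=0$.
* **(B)** This condition is not sufficient in general.
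* **(C)** If there is no cut locus, the variance has a constant positive definite Hessian, and the condition is sufficient.

Our aim is to deduce (A) directly from (1). The rest of this section lists the geometry needed. Section 2 proves (A) without either restriction on the manifold, the whole argument being in Section 2.2. Section 3 verifies (B), proves sufficiency for simply connected manifolds of non-positive curvature, and shows that (C) is false as stated.

### 1.1. Distance and exponential map

Throughout, $\mathcal M$ is a smooth, connected, complete Riemannian manifold of finite dimension, without boundary. The proof of (A) uses three facts, which come with the definitions of the distance and of the exponential map.

* **(G1)** The distance between two points is at most the length of any piecewise $C^1$ path joining them.
* **(G2)** The curve $s\mapsto\exp_p(su)$ has constant speed $\|u\|$.
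* **(G3)** The map $\exp_p$ is $C^1$, and its differential at $0$ is the identity.

### 1.2. Shortest vectors and cut locus

We call $u\in T_p\mathcal M$ a *shortest vector* from $p$ to $z$ if $\exp_p(u)=z$ and $\|u\|=\operatorname{dist}(p,z)$. One exists by the Hopf–Rinow theorem. When it is unique, we denote it by $\overrightarrow{pz}$. This is the case outside the cut locus of $p$, which has zero volume. These facts explain the notation in (A), but the argument of Section 2.2 does not depend on them.

## 2. MEAN VALUE OF A RANDOM PRIMITIVE

### 2.1. Variance, Karcher means and lifts

As in [10], a *random primitive* is a Borel random variable $X$ with values in $\mathcal M$. We do not require a density.

**Definition 1 (Variance and Karcher mean).** *The variance of $X$ at $y$ is $\sigma^2(y)=\mathbf E[\operatorname{dist}(y,X)^2]$. When this function is finite, its local minimizers are the Karcher means of $X$.*

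Finiteness at one point implies finiteness everywhere, and we assume it from now on.

**Definition 2 (Lift).** *A lift of $X$ at $p$ is a random vector $V$ of $T_p\mathcal M$ that is almost surely a shortest vector from $p$ to $X$.*

Thus $\mathbf E\|V\|^2=\sigma^2(p)$. The vector $\overrightarrow{pX}$ is a lift whenever it is defined almost surely, for instance if $X$ has a density or there is no cut locus.

**Earlier proofs.** For concentrated distributions, the necessary condition is in Karcher [5]. Pennec [11], building on an argument of H. Maillot, proved it on any complete manifold when the cut locus of $p$ has probability zero. That proof applies dominated convergence to the formula

$$\operatorname{grad}_p\operatorname{dist}(p,z)^2=-2\,\overrightarrow{pz}.$$

The integration is short, and the work lies in this formula. One needs the regularity of the distance outside the cut locus, the symmetry of the cut relation, and Gauss's lemma or the first variation formula.

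Arbitrary distributions were considered by Le and Barden [6]. Lytchak and Huckemann [8, Sections 2–4] simplified their argument and closed a gap in it. They prove a semiconcavity bound for squared distances, integrate it, and apply the first variation formula. For global minima in Alexandrov spaces with curvature bounded below, see Ohta [9] and Le Gouic, Paris, Rigollet and Stromme [7, Theorem 7], who use angle comparison.

### 2.2. Proving the necessary condition

Let $V$ be a lift of $X$ at a point $p$. Fix $w\in T_p\mathcal M$ and put $y_t=\exp_p(tw)$ for $0<t\le1$.

Join $y_t$ to $X$ in two legs: first along the image under $\exp_p$ of the segment $[tw,tV]$, then along the geodesic $\exp_p(sV)$, $t\le s\le1$. By (G2), the second leg has length $(1-t)\|V\|$. The first has length $t\ell_t$, where by (G3), for each outcome,

$$\ell_t=\int_0^1\big\|(D\exp_p)_{t(w+s(V-w))}(V-w)\big\|\,ds\ \longrightarrow\ \|V-w\|\qquad(t\downarrow0).$$

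By (G1) and the convexity of the square, $\operatorname{dist}(y_t,X)^2\le t\ell_t^2+(1-t)\|V\|^2$. In other words,

$$Q_t:=\frac{\operatorname{dist}(y_t,X)^2-\|V\|^2}{t}\ \le\ \ell_t^2-\|V\|^2 .$$

The path through $p$ gives $\operatorname{dist}(y_t,X)\le t\|w\|+\|V\|$, so all the $Q_t$ lie below the integrable variable $2\|w\|\|V\|+\|w\|^2$. Fatou's lemma therefore applies along every sequence $t\downarrow0$, and

$$\limsup_{t\downarrow0}\frac{\sigma^2(y_t)-\sigma^2(p)}{t}=\limsup_{t\downarrow0}\mathbf E[Q_t]\ \le\ \mathbf E\|V-w\|^2-\mathbf E\|V\|^2. \tag{2}$$

Take $w=\mathbf E[V]$. By (1), the right side is $-\|\mathbf E[V]\|^2$. If $p$ is a local minimizer, the left side is non-negative. This proves the following theorem, which contains (A).

**Theorem 1 (Necessary condition for a Karcher mean).** *Let $X$ be a random primitive of finite variance in a connected complete Riemannian manifold, and let $p$ be a Karcher mean of $X$. Then every lift of $X$ at $p$ has zero expectation. In particular, whenever $\overrightarrow{pX}$ is defined almost surely,*

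$$\mathbf E\big[\overrightarrow{pX}\big]=0. \tag{3}$$

**Why the cut locus does not appear.** The second leg stays on the original geodesic, and the first shrinks to $p$. We never have to find the minimizing geodesic from $y_t$ to $X$, or to know how it depends on $t$. The corner is placed at the same parameter $t$ that moves the base point, so the limit is exactly the Euclidean expression (1).

**Origin of the ingredients.** Bounding a distance through an intermediate point of a geodesic is a classical device. It appears in Calabi's barrier argument [2], in the metric treatment of first variation [1, Section 4.5], and in [8, Lemma 3.1]. Contracting a distribution toward its barycenter, and reading (3) as a barycenter property in the tangent cone, are familiar in Alexandrov geometry; see [9, 7]. The simplification here consists in combining these ideas at a single scale, so that no derivative of the distance has to be established first.

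### 2.3. Two consequences

Neither of the following known results is needed for Theorem 1. We include them because the earlier proofs yield them, and the shorter route does too.

**Uniqueness of the shortest vector.** Let $p$ be a Karcher mean, let $V,V'$ be two lifts at $p$, and fix a linear coordinate $i$ on $T_p\mathcal M$. Choosing for each outcome the vector with the larger $i$-th coordinate (with $V$ in case of a tie) gives a lift. So does choosing the other one. Both are centered by Theorem 1, and subtracting gives $\mathbf E|V_i-V_i'|=0$. Hence any two lifts agree almost surely.

To pass from lifts to individual vectors, we use Castaing's representation [12, Theorem 14.5]: if $L(\omega)\subset\mathbb R^n$ is closed and non-empty, and $\{L\cap U\ne\emptyset\}$ is measurable for every open $U$, then some sequence of measurable selections of $L$ is dense in $L(\omega)$ for every $\omega$.

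Let $L$ be the set of shortest vectors from $p$ to $X$. The set $D=\{u:\|u\|=\operatorname{dist}(p,\exp_pu)\}$ is closed, and

$$\{L\cap U\neq\emptyset\}=\{X\in\exp_p(D\cap U)\}.$$

This event is measurable because $\exp_p(D\cap U)$ is $\sigma$-compact. The resulting selections are lifts, so they agree almost surely, and $L$ is almost surely a single vector. We recover [8, Corollary 4.5].

**Corollary 1 (The condition is well defined).** *At a Karcher mean $p$ of a random primitive of finite variance, $\overrightarrow{pX}$ is defined almost surely. Thus (3) always holds there.*

The stronger result of [8], that the whole cut locus of $p$ has probability zero, is neither used nor reproved here.

**Gradient of the variance.** Suppose that $X$ has a density, and put $m(y)=\mathbf E[\overrightarrow{yX}]$. If $y_k\to y$, then almost surely the vectors $\overrightarrow{y_kX}$ are bounded and their only possible limit point is $\overrightarrow{yX}$. So $m$ is continuous, by dominated convergence.

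Inequality (2) holds at every point $p$, and its left side is positively homogeneous in $w$. Replacing $w$ by $\varepsilon w$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ improves its right side to $-2\langle m(p),w\rangle$. Along any geodesic $c$, the continuous function

$$t\mapsto\sigma^2(c(t))+2\int_0^t\langle m(c(s)),\dot c(s)\rangle\,ds$$

therefore has non-positive upper right derivative, so it is non-increasing. Reversing $c$ shows that it is constant. Hence $\sigma^2(\exp_yw)=\sigma^2(y)-2\langle m(y),w\rangle+o(\|w\|)$, which is the formula of [10, 11].

**Corollary 2 (Gradient formula).** *If $X$ has a density and finite variance, then $\sigma^2$ is $C^1$ and $\operatorname{grad}\sigma^2(y)=-2\,\mathbf E[\overrightarrow{yX}]$.*

## 3. SUFFICIENCY OF THE CONDITION

### 3.1. A compact example: the circle

Let $p$ be a point of the unit circle, and let $X$ be uniform on the half circle centered at the antipode of $p$. Then (3) holds by symmetry. At angle $t$ from $p$, with $|t|\le\pi/2$, the variance is

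$$\frac1\pi\int_{-\pi/2}^{\pi/2}(\pi-|u-t|)^2\,du=\frac{7\pi^2}{12}-t^2 .$$

So $p$ is a strict local maximum, which proves (B).

### 3.2. Manifolds of non-positive curvature

In [10], assertion (C) is deduced from the formula $\operatorname{Hess}\sigma^2=2\,\mathrm{Id}$. This is correct in Euclidean space, by (1). It already fails in the hyperbolic plane, where the Hessian of a squared distance $\rho^2$ has eigenvalues $2$ and $2\rho\coth\rho$.

Sufficiency nevertheless holds on a *Hadamard manifold*, meaning a complete simply connected manifold of non-positive sectional curvature. There $\exp_p$ is a diffeomorphism, by the Cartan–Hadamard theorem [3, Chapter 7]. It does not shorten curves, because a Jacobi field with $J(0)=0$ has convex norm and so satisfies $\|J(1)\|\ge\|J'(0)\|$. If $V=\overrightarrow{pX}$ is centered, (1) gives

$$\sigma^2(\exp_pw)\ge\mathbf E\|V-w\|^2=\sigma^2(p)+\|w\|^2 .$$

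Together with Theorem 1, this proves a classical result (see [5, 13]).

**Theorem 2 (Sufficiency on Hadamard manifolds).** *For a random primitive of finite variance in a Hadamard manifold, $p$ is a Karcher mean if and only if (3) holds. It is then the unique global minimizer of the variance.*

### 3.3. A surface without cut locus

To refute (C), we extend a large spherical cap to a plane without conjugate points. The idea of placing a positively curved cap in such a manifold goes back to Gulliver [4]. We give an explicit metric and check it directly.

Choose a smooth concave function $h:[0,\infty)\to[1,\infty)$ that equals $1+u$ for $u\le16$ and is constant for $u\ge17$. In polar coordinates $(s,\theta)$ on $\mathbb R^2$, set

$$g=\frac{ds^2}{h(s^2)^2}+\frac{s^2\,d\theta^2}{h(s^2)}. \tag{4}$$

For $s<4$, the substitution $s=\tan r$ gives $dr^2+\sin^2r\,d\theta^2$. So $g$ is smooth at the origin, and this disc is isometric to the cap

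$$B=\{z\in\mathbb S^2:z_3>1/\sqrt{17}\}.$$

Since $h$ is bounded, $g$ dominates a positive multiple of the Euclidean metric and is complete.

**A positive supersolution.** Let $r$ be the radial arc length, and put $\psi=h(s^2)^{-1/2}$, $f=s\psi$ and $\chi=h'(s^2)$. Then $g=dr^2+f^2d\theta^2$ and $s_r=\psi^{-2}$, from which

$$\psi f_r-f\psi_r=1,\qquad \psi_r=-\chi f .$$

Differentiating the first identity shows that the curvature is $K=-f_{rr}/f=-\psi_{rr}/\psi$. The Hessian of the radial function $\psi$ has eigenvalues $\psi_{rr}$ and

$$\psi_rf_r/f=-\chi f_r=\psi_{rr}+\chi_rf\le\psi_{rr},$$

where we used the concavity of $h$. Thus $\operatorname{Hess}\psi\le-K\psi\,g$, also at the origin by continuity. Along every unit speed geodesic, we get $\psi''+K\psi\le0$.

**Absence of conjugate points.** Suppose that a solution of $J''+KJ=0$ along such a geodesic vanishes at $a<b$ and is positive between them. Then $W=J'\psi-J\psi'$ satisfies $W(a)>0>W(b)$. But $W'=-J(\psi''+K\psi)\ge0$ on $[a,b]$, a contradiction.

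On a complete simply connected manifold without conjugate points, every exponential map is a diffeomorphism [3, Chapter 7]. For the metric (4), all geodesics are therefore minimizing, all cut loci are empty, and $\operatorname{dist}^2$ is smooth on $\mathcal M\times\mathcal M$. The short great circle arc between two points of $B$ stays in $B$, so their distance is the spherical one.

### 3.4. A solution of (3) that is not a mean

Let $c:\mathbb R\to\mathcal M$ be the unit speed geodesic given in $B$ by $c(t)=(\sin t,0,\cos t)$. Put $\tau=3\pi/8$, $\lambda=2\pi/(3\sqrt3)$, $e=(0,1,0)$, and

$$p=c(\tau),\qquad a_\pm=\frac{c(-\tau)\pm e}{\sqrt2},\qquad b=c(\tau+4\lambda).$$

The points $p$ and $a_\pm$ lie in $B$, because $\cos\tau/\sqrt2>1/4$. For $t$ near $\tau$, the distance $\delta(t)$ from $c(t)$ to either of $a_\pm$ satisfies $\cos\delta(t)=\cos(t+\tau)/\sqrt2$. At $t=\tau$ this gives

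$$\delta=\frac{2\pi}3,\qquad\delta'=\frac1{\sqrt3},\qquad\delta''=(1-\delta'^2)\cot\delta=-\frac2{3\sqrt3}.$$

The spherical formula $\overrightarrow{pa}=\frac{\delta}{\sin\delta}(a-p\cos\delta)$ and the minimality of $c$ give

$$\overrightarrow{pa_\pm}=-\lambda\,\dot c(\tau)\pm\sqrt2\,\lambda\,e,\qquad\overrightarrow{pb}=4\lambda\,\dot c(\tau).$$

Let $X$ take the values $a_+,a_-,b$ with probabilities $2/5,\,2/5,\,1/5$. Then (3) holds at $p$. On the other hand, $\sigma^2(c(t))=\frac45\delta(t)^2+\frac15(\tau+4\lambda-t)^2$ near $\tau$, so

$$\frac{d^2}{dt^2}\sigma^2(c(t))\Big|_{t=\tau}=\frac85\left(\frac13-\frac{4\pi}{9\sqrt3}\right)+\frac25=\frac{42\sqrt3-32\pi}{45\sqrt3}<0. \tag{5}$$

To obtain a density, replace $X$ by $\exp_p(\overrightarrow{pX}+\varepsilon Z)$, where $Z$ is a centered random vector, independent of $X$, with a smooth compactly supported density. Since $\exp_p$ is a diffeomorphism, the new primitive has a smooth compactly supported density and still satisfies (3). Since $\operatorname{dist}^2$ is smooth, the second derivative in (5) stays negative for small $\varepsilon>0$.

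Finally, the variance tends to infinity at infinity, so it has a global minimum. Its Hessian is positive semi-definite there, whereas it has a negative eigenvalue at $p$. We have proved the following.

**Theorem 3 (Absence of a cut locus is not enough).** *The metric (4) is complete and has no cut locus. On this surface there are a random primitive with a smooth compactly supported density and a point $p$ that satisfies (3) but is not a Karcher mean. The Hessian of the variance is not constant, and it is not positive definite at $p$.*

## 4. DISCUSSION

On a connected complete manifold, the centering of a distribution of finite variance at its Karcher mean follows from one path length estimate, Fatou's lemma and the Euclidean identity (1). This covers densities and finite samples alike.

The converse needs a further hypothesis. On a Hadamard manifold, a fixed point of the iteration $y\mapsto\exp_y(\mathbf E[\overrightarrow{yX}])$ of [10] is the mean. If one only knows that there is no cut locus, a fixed point may fail to be even a local minimum of the variance.

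## 5. REFERENCES

[1] D. Burago, Y. Burago and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.

[2] E. Calabi. An extension of E. Hopf's maximum principle with an application to Riemannian geometry. *Duke Math. J.*, 25:45–56, 1958.

[3] M. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

[4] R. Gulliver. On the variety of manifolds without conjugate points. *Trans. Amer. Math. Soc.*, 210:185–201, 1975.

[5] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

[6] H. Le and D. Barden. On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.*, 46:698–708, 2014.

[7] T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, 25:2229–2250, 2023. Numbering as in arXiv:1908.00828.

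[8] A. Lytchak and S. F. Huckemann. Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747, 2025.

[9] S. Ohta. Barycenters in Alexandrov spaces of curvature bounded below. *Adv. Geom.*, 12:571–587, 2012.

[10] X. Pennec. Probabilities and statistics on Riemannian manifolds: basic tools for geometric measurements. In *Proc. Nonlinear Signal and Image Processing (NSIP'99)*, 1999.

[11] X. Pennec. Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. *J. Math. Imaging Vision*, 25:127–154, 2006.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[13] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338:357–390, 2003.
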